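# Stationary points of vector optimization problems with variable ordering structures and the failure of continuation under the Palais–Smale condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a vector optimization problem with a variable ordering structure has a stationary point, that is, a critical point of a weighted sum of the criteria with weights in the dual of the ordering cone at that very point. We consider finitely many criteria and continuously varying convex cones which contain a fixed ball around a vector $k^0$ and are unchanged by translations along $k^0$. We prove that all smooth coercive Palais–Smale problems on an infinite-dimensional Hilbert space have stationary points if and only if the ordering structure has no improving cycle. Cycles occur with three criteria, but not with two. The proof rests on a result of independent interest: the Leray–Schauder continuation principle fails for coercive Palais–Smale functionals. On every infinite-dimensional Hilbert space we construct a smooth Palais–Smale deformation of $\|x\|^2$ into itself, fixed outside a ball, in which no connected set of critical points joins the two ends.

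**Keywords:** Nonconvex vector optimization, variable ordering structure, Ekeland's variational principle, Palais–Smale condition, continuation principle.

**MSC(2020):** Primary: 90C29; Secondary: 47H11, 58E05, 90C26, 90C46.

## 1. Introduction and preliminaries

The purpose of this paper is to decide for which variable ordering structures the first-order optimality condition of a vector optimization problem can be solved. Soleimani and Tammer [20] showed that near an approximately minimal solution $\overline x$ there is an almost critical point of a weighted sum $v^*\circ f$, with $v^*$ determined by the ordering set at $f(\overline x)$. Bao et al. [4] and Durea et al. [9] gave necessary conditions for approximately nondominated solutions; see Eichfelder [10] for the general theory. These conditions take an approximate solution as given.

For a fixed solid cone this is no restriction. If the objective is bounded from below, Ekeland's principle produces almost stationary points, and the Palais–Smale condition turns them into a stationary point. For a variable cone, the multiplier has to belong to the dual of the cone at the unknown point itself, as in the descent method of Bello Cruz and Bouza Allende [5]. In finite dimensions, Brouwer's degree finds such points. It is natural to expect that the two arguments can be combined, with the Palais–Smale condition in place of finite dimensionality.

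We show that they cannot. Our main results are the following.

- On every infinite-dimensional Hilbert space there is a smooth family of coercive functionals $F_\lambda$, $0\le\lambda\le1$, with $F_0=F_1=\|\cdot\|^2$, which satisfies the Palais–Smale condition jointly in $(\lambda,x)$, but has no connected set of critical points joining $\lambda=0$ to $\lambda=1$ (Theorem 3.6). Hence no degree theory exists for the gradients of Palais–Smale functionals (Corollary 3.7).
- Consider an ordering structure in $\mathbb R^m$ with the continuity and invariance properties (A) and (B) of Section 2. If it has no improving cycle, almost stationary points exist for locally Lipschitz problems that are bounded from below, in any Banach space. If it has one, some smooth coercive Palais–Smale problem on a Hilbert space has no almost stationary points and, for small $\varepsilon$, no approximate solution of any of the three kinds considered in [20] (Theorems 4.1 and 4.2).

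Continuation is known for compact perturbations of the identity (Leray and Schauder [15]), for maps of class $(S)_+$ (Browder [6]), and for smooth proper Fredholm maps of index zero (Smale [19]). Under the Palais–Smale condition, critical groups are homotopy invariant (Chang [7], Corvellec and Hantoute [8]), but this does not produce connected sets of critical points. Lin and Sternfeld [16] constructed Lipschitz self-maps of noncompact convex sets without approximate fixed points; these carry no variational structure. To our knowledge, it was not known whether the global minimizer of a coercive Palais–Smale family can always be continued.

Several ingredients are adapted from elsewhere. Lemma 3.2 is an Eilenberg swindle, and resembles a loop of operators with spectral flow one [3]. Lemmas 3.4 and 3.5 follow the rearrangement technique of Morse theory [17] and Asimov's way of merging two handles into a round handle [2]. The positive results are the easier ones. They use the link between cycles and utility functions known from consumer theory [14, 18], and the intrinsic semidistance of weak KAM theory [12].

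All spaces are real. We write $\mathbb T=\mathbb R/\mathbb Z$, and $\nabla$ for the gradient in a Hilbert space. We use Ekeland's principle [11] in the following form.

**Theorem 1.1.** *Let $\Omega$ be a closed subset of a Banach space, let $\varphi:\Omega\to\mathbb R$ be lower semicontinuous and bounded from below, and let $\overline x\in\Omega$ and $\varepsilon>0$. Then there is $x_\varepsilon\in\Omega$ with $\varphi(x_\varepsilon)\le\varphi(\overline x)$ and $\varphi(x)\ge\varphi(x_\varepsilon)-\varepsilon\|x-x_\varepsilon\|$ for all $x\in\Omega$.*

## 2. Stationary points and improving cycles of variable ordering structures

In this section, we introduce the class of problems and settle two cases in which stationary points always exist. Let $Y=\mathbb R^m$, $k^0\in Y$ and $C:Y\rightrightarrows Y$, and put
$$K(y):=\{v^*\in Y^*\mid v^*(k^0)=1,\ v^*\ge0\text{ on }C(y)\}.$$
We work with the following assumptions.

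(A) Each $C(y)$ is a proper closed convex cone with $k^0\in\operatorname{int}C(y)$. The sets $K(y)$ depend continuously on $y$ in the Hausdorff distance. They lie in a fixed compact convex set $\Lambda\subset\{v^*\mid v^*(k^0)=1\}$.

(B) $C(y+tk^0)=C(y)$ for all $y\in Y$ and $t\in\mathbb R$.

A set $\Lambda$ as in (A) exists exactly when all the cones contain a common ball around $k^0$. Assumption (B) says that preferences do not change when all criteria are shifted along $k^0$.

Set $\sigma(y,z):=\max_{v^*\in K(y)}v^*(z)$. This function is continuous, and $\sigma(y,z)<0$ if and only if $z\in-\operatorname{int}C(y)$. For a map $f:X\to Y$ and a closed set $\Omega\subset X$, we consider the problem
$$\text{(VVOP)}\qquad\text{minimize }f(x)\text{ subject to }x\in\Omega\text{ with respect to }C.$$
The separating functional of [20] is $\theta_{\overline x}(y)=\sigma(f(\overline x),y-f(\overline x))$, and its subdifferential at $f(\overline x)$ is $K(f(\overline x))$.

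A point $\overline x\in\Omega$ is *weakly $\varepsilon k^0$-minimal* if no $x\in\Omega$ satisfies $f(\overline x)-\varepsilon k^0-f(x)\in\operatorname{int}C(f(\overline x))$. It is *weakly $\varepsilon k^0$-nondominated* if the same holds with $C(f(x))$ in place of $C(f(\overline x))$. Every $\varepsilon k^0$-minimal solution, $\varepsilon k^0$-nondominated solution and $\varepsilon k^0$-minimizer in the sense of [20] belongs to one of these two classes.

**Definition 2.1.** Let $\Omega=X$ be a Hilbert space, let $f$ be of class $C^1$, and put
$$\mu(x):=\min\{\|\nabla(v^*\circ f)(x)\|\mid v^*\in K(f(x))\}.$$
The point $x$ is *stationary* if $\mu(x)=0$.

If $\mu(x)>0$, projecting the origin onto the compact convex set $\{\nabla(v^*\circ f)(x)\mid v^*\in K(f(x))\}$ gives a unit vector $d$ with
$$\sigma(f(x),Df(x)d)\le-\mu(x).\tag{2.1}$$
In particular, weakly minimal solutions are stationary.

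**Definition 2.2.** A map $f$ from a Hilbert space $X$ to $Y$ is *admissible* if

(a) $f$ is of class $C^\infty$ and $Df$ is Lipschitz;

(b) $\min_{v^*\in\Lambda}v^*(f(x))\to+\infty$ as $\|x\|\to\infty$;

(c) whenever $v_n^*\in\Lambda$ and $\nabla(v_n^*\circ f)(x_n)\to0$, the sequence $(x_n)$ has a convergent subsequence.

For admissible $f$, Theorem 1.1 and (c) show that every weighted sum $v^*\circ f$, $v^*\in\Lambda$, attains its minimum. Thus the problem has a weakly minimal solution with respect to each *fixed* cone $C(y)$. Moreover, (c) and the continuity of $K$ give
$$\inf_X\mu=0\quad\Longrightarrow\quad\text{a stationary point exists}.\tag{2.2}$$

**Definition 2.3.** An *improving cycle* of $C$ is a $C^\infty$ curve $\Gamma:\mathbb T\to Y$ with $\Gamma'(t)\in-\operatorname{int}C(\Gamma(t))$ for all $t$.

The next example shows that three criteria and arbitrarily small variations of the cone suffice for a cycle.

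**Example 2.4.** Let $m=3$, $k^0=(1,1,1)^T$, and let $\Lambda$ be the unit simplex. Let $P$ be the orthogonal projection onto the plane $\Pi=(k^0)^\perp$, and let $J$ be a rotation of $\Pi$ by a right angle. For $0<\delta\le1/4$, let $K(y)$ be the closed disc parallel to $\Pi$ with radius $\delta/2$ and center
$$\frac{k^0}{3}+\frac{\delta\,JPy}{\sqrt{1+\|Py\|^2}},$$
and let $C(y)$ be its dual cone. Since $3\delta/2<1/\sqrt6$, we have $K(y)\subset\Lambda$. The cones $C(y)$ are pointed and solid, contain $\mathbb R^3_+$, and satisfy (A) and (B). For the unit circle in $\Pi$, parametrized so that $\Gamma'=-2\pi J\Gamma$, we get
$$\sigma(\Gamma,\Gamma')=2\pi\delta\big(\tfrac12-\tfrac1{\sqrt2}\big)<0.$$
So $\Gamma$ is an improving cycle.

**Proposition 2.5.** *Let assumption (A) hold and let $f$ be admissible. If $\dim X<\infty$ or $m=2$, then a stationary point exists.*

*Proof.* The element $v(y)$ of least Euclidean norm in $K(y)$ depends continuously on $y$.

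Let $\dim X<\infty$ and fix $v_0^*\in\Lambda$. By Definition 2.2(c), the critical points of all the functions $v^*\circ f$, $v^*\in\Lambda$, lie in one open ball. The vector fields
$$x\mapsto Df(x)^*\big((1-t)v_0^*+t\,v(f(x))\big),\qquad 0\le t\le1,$$
therefore have the same Brouwer degree on this ball. For $t=0$ the field is the gradient of a coercive function, so the degree is one [1]. A zero of the field for $t=1$ is a stationary point.

Let $m=2$. Write $y=y_0k^0+y_1k^1$ for a basis $k^0,k^1$. Given $\delta>0$, a partition of unity provides a smooth $\tilde v:Y\to\Lambda$ with $\|\tilde v-v\|\le\delta$. The equation $dy_0/dy_1=-\tilde v(y)(k^1)$ has a bounded right-hand side. Let $\varphi(y)$ be the value at $y_1=0$ of its solution through $y$. Then $\varphi$ is smooth, and $D\varphi=\rho\,\tilde v$ with $\rho=\partial\varphi/\partial y_0>0$. Integrating the equation shows that $\varphi(y)=v^*(y)$ for some $v^*\in\Lambda$ depending on $y$.

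By Theorem 1.1 there are $x_n$ with $\varphi(f(x_n))\le\varphi(f(0))$ and $\nabla(\varphi\circ f)(x_n)\to0$. By Definition 2.2(b), they lie in a ball that does not depend on $\delta$. On this ball, $f$ is bounded and $\|Df\|\le L$ for some $L$. Hence $\rho(f(x_n))$ is bounded away from zero, and $\limsup_n\mu(x_n)\le L\delta$. Now apply (2.2). □

## 3. Failure of continuation under the Palais–Smale condition

In this section, $H$ is an infinite-dimensional Hilbert space.

**Definition 3.1.** A *Palais–Smale path* is a $C^\infty$ function $F:[0,1]\times H\to\mathbb R$, written $F_\lambda(x)$, with the following properties.

(P1) $F_\lambda(x)-\|x\|^2$ vanishes for $x$ outside a fixed ball, and its derivatives in $(\lambda,x)$ of order at most two are bounded.

(P2) Every sequence $(\lambda_n,x_n)$ with $\nabla F_{\lambda_n}(x_n)\to0$ has a convergent subsequence.

The critical set $\Sigma:=\{(\lambda,x)\mid\nabla F_\lambda(x)=0\}$ of such a path is compact. A *marking* is a partition of $\Sigma$ into two closed sets $\Sigma^0$ and $\Sigma^1$, either of which may be empty.

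Two paths with a common end can be concatenated, after reparametrizing them to be constant near their ends. If they are marked and the marks agree at the common end, the concatenation is marked. Our goal is a path from $\|\cdot\|^2$ to itself which changes the mark of the minimizer from $0$ to $1$.

On a circle, marks are easily changed. Put $I_0=[\frac14,\frac38]$ and $I_1=[\frac58,\frac34]$. Choose smooth functions $b_i\ge0$ on $\mathbb T$, supported in $I_i$ and with integral one. For $\lambda\in[0,1]$, define $q_\lambda:\mathbb T\to[1,3]$ by
$$q_\lambda(0)=2,\qquad q_\lambda'=-1+(1-\lambda)b_0+\lambda b_1.\tag{3.1}$$
All critical points of $q_\lambda$ lie in $I_0\cup I_1$. Those of $q_0$ lie in $I_0$, and those of $q_1$ lie in $I_1$. Also, $q_\lambda(t)=2-t$ for $|t|\le\frac18$.

We shall create the critical points of a functional on $H$ in such a way that they can be distributed over three circles. In finite dimensions the Euler characteristic forbids this. The following lemma is the only place where infinite dimensionality is used.

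Write $H=\mathbb R^2\times\Xi$. Identify a closed subspace of $\Xi$ with the real Hilbert space of all $u\in L^2((-\pi,\pi);\mathbb C)$ satisfying $u(-s)=\overline{u(s)}$. Let $U_t$ act on this subspace as multiplication by $e^{its}$, and as the identity on its orthogonal complement. Then $(U_t)$ is an orthogonal group with a bounded generator. Let $e_0$ be the constant function $(2\pi)^{-1/2}$, and put $e(t):=U_te_0$. For every $t$, the vectors $e(\tau)$, $\tau\in t+\mathbb Z$, are orthonormal.

Choose smooth functions $a,b:\mathbb R\to\mathbb R$ as follows:

- $a$ is nondecreasing, $a=0$ on $(-\infty,-\frac12]$, $a=2$ on $[\frac12,\infty)$, and $a(t)=1+t$ for $|t|\le\frac18$;
- $b=0$ on $(-\infty,\frac34]$, $b'>0$ on $(\frac34,1]$, and $b(1)=1$.

Put $p(r):=e^{-1/r^2}$ and $p(0):=0$. For $t\in\mathbb T$ and $\xi\in\Xi$, define $\omega(t,0):=0$ and
$$\omega(t,\xi):=p(\|\xi\|)\Big(1-\sum_{\tau\in t+\mathbb Z}a(\tau)\,b\big(\langle\xi/\|\xi\|,e(\tau)\rangle\big)\Big).\tag{3.2}$$
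The function $\omega(t,\cdot)$ is negative on a cone around each $e(\tau)$ with $\tau>0$. During one turn of $t$, one new cone appears, and yet the function returns to itself.

**Lemma 3.2.** *The function $\omega$ is of class $C^\infty$, with derivatives bounded on bounded sets. Let*
$$Z:=(\mathbb T\times\{0\})\cup\{(0,re_0)\mid0<r\le1\}.$$

(a) *If $\|\xi_n\|\le1$ and $\nabla_\xi\omega(t_n,\xi_n)\to0$, then a subsequence of $(t_n,\xi_n)$ converges to a point of $Z$.*

(b) *We have $\nabla_\xi\omega=0$ on $Z$, $\partial_t\omega(t,0)=0$, and $\partial_t\omega(0,re_0)=-p(r)$.*

*Proof.* Since $2(\frac34)^2>1$ and $e(\cdot)$ is Lipschitz, Bessel's inequality shows that near any point with $\xi\ne0$ at most one term of the sum in (3.2) is nonzero. The derivatives of order $k$ of the bracket are $O(\|\xi\|^{-k})$, uniformly in $t$, and $p$ is flat at $0$. This proves the first assertion.

(a) We may assume that $r_n:=\|\xi_n\|\to r>0$, since otherwise a subsequence converges to a point of $\mathbb T\times\{0\}$. The radial derivative of $\omega$ tends to zero, hence so does the bracket in (3.2). Thus there are $\tau_n\in t_n+\mathbb Z$ with
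$$a(\tau_n)b(c_n)\to1,\qquad c_n:=\langle\xi_n/r_n,e(\tau_n)\rangle.$$
For large $n$ we have $a(\tau_n)\ge\frac12$ and $b(c_n)\ge\frac13$, so $b'(c_n)$ is bounded away from zero. The component of $\nabla_\xi\omega$ orthogonal to $\xi_n$ has norm
$$r_n^{-1}p(r_n)\,a(\tau_n)\,b'(c_n)\sqrt{1-c_n^2}.$$
Therefore $c_n\to1$. It follows that $a(\tau_n)\to1$, so $\tau_n\to0$ and $(t_n,\xi_n)\to(0,re_0)$.

(b) All derivatives vanish at $\xi=0$. At $(0,re_0)$, the bracket and the tangential gradient vanish. The last formula follows from $a'(0)=b(1)=1$ and $\langle e(0),e'(0)\rangle=0$. □

We next insert $\omega$ into the regular part of $\|x\|^2$.

**Lemma 3.3.** *There are a marked Palais–Smale path $(g_\lambda)$ and a point $z\in H\setminus\{0\}$ with the following properties.*

(a) *Each of $g_0$ and $g_1$ is joined to $\|\cdot\|^2$ by a Palais–Smale path.*

(b) *All critical points of $g_0$ have mark $0$. The critical points of $g_1$ with mark $0$ are exactly $0$ and $z$.*

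(c) *The set $\{g_1\le1\}$ is the closed unit ball, and $g_1=\|\cdot\|^2$ there. The Hessian of $g_1$ at $z$ is invertible and has Morse index one.*

*Proof.* Let $Q:=\{(h,t,\xi)\mid|h|<2,\ t\in\mathbb T,\ \|\xi\|<2\}$ and
$$\Psi(h,t,\xi):=\sqrt{\frac{3+h}{1+\|\xi\|^2}}\;(\cos2\pi t,\sin2\pi t,\xi).$$
The map $\Psi$ is a diffeomorphism onto an open subset of $H$. Both $\Psi$ and its inverse have bounded derivatives, and $\|\Psi\|^2=3+h$.

Suppose a smooth function $G$ on $Q$ equals $h$ whenever $|h|\ge1$ or $\|\xi\|\ge1$. It then defines a smooth function on $H$, equal to $3+G\circ\Psi^{-1}$ on $\Psi(Q)$ and to $\|x\|^2$ elsewhere. Outside $\Psi(Q)$, a sequence along which the gradient tends to zero converges to $0$. So it suffices to verify (P2) in the coordinates $(h,t,\xi)$.

Let $\kappa:\mathbb R\to[0,1]$ be smooth, even, nonincreasing on $[0,\infty)$, equal to $1$ on $[-\frac14,\frac14]$, and zero outside $(-\frac12,\frac12)$. Put $\psi(h):=\kappa(h)(h-h^3)$. Then $\psi(0)=0$, $\psi'(0)=1$, and $\psi'(h)<1$ for $h\ne0$. For $\alpha,\delta\ge0$ and $\beta,\lambda\in[0,1]$, consider
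$$G:=h-\beta\,\kappa(\|\xi\|)\psi(h)+\kappa\big(\tfrac h2\big)\kappa\big(\tfrac{\|\xi\|}2\big)\big(\alpha\,\omega(t,\xi)-\delta\,h\,q_\lambda(t)\big).\tag{3.3}$$
All resulting functions satisfy the bounds in (P1). Let $Q_0$ and $Q_1$ be the subsets of $Q$ on which $\max(|h|,\|\xi\|)$ is at most $\frac14$ and at most $\frac12$, respectively. We switch on $\alpha$, $\beta$ and $\delta$ in this order.

*Step 1.* Choose $\alpha_0,\delta_0>0$ so small that, for $\alpha\le\alpha_0$ and $\delta\le\delta_0$, the last term of (3.3) and its $h$-derivative are at most $\frac12$ in absolute value. Then $\partial_hG\ge\frac12$ outside $Q_1$, and on all of $Q$ if $\beta=0$. Hence increasing $\alpha$ from $0$ to $\alpha_0$, with $\beta=\delta=0$, is a Palais–Smale path starting at $\|\cdot\|^2$. From now on $\alpha=\alpha_0$.

*Step 2.* Let $\delta=0$ and $\beta\in[0,1]$. Consider a sequence, with varying $\beta$, along which $\nabla G\to0$. It eventually lies in $Q_1$, where $\partial_hG=1-\beta\kappa(\|\xi\|)\psi'(h)$. So $h\to0$ along the sequence. Since $\psi(0)=0$, both $\nabla_\xi\omega$ and $\partial_t\omega$ tend to zero. By Lemma 3.2, a subsequence converges to a point with $h=0$ and $\xi=0$.

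Thus increasing $\beta$ from $0$ to $1$ is a Palais–Smale path. For $\beta=1$, the norm of $\nabla G$ is bounded away from zero outside $Q_0$. From now on $\beta=1$.

*Step 3.* Choose $0<\delta_1\le\min(\delta_0,\frac1{32})$ such that $\|\nabla G\|$ stays bounded away from zero outside $Q_0$ for all $\delta\le\delta_1$ and all $\lambda$, and such that
$$32\,\delta_1^{3/2}<\alpha\,p(\tfrac14).\tag{3.4}$$
On $Q_0$ we have
$$G=h^3-\delta\,h\,q_\lambda(t)+\alpha\,\omega(t,\xi).\tag{3.5}$$
By Lemma 3.2(a), the condition (P2) holds jointly in $(\delta,\lambda)\in[0,\delta_1]\times[0,1]$. Fix $\delta=\delta_1$, and let $g_\lambda$ be the function on $H$ defined by $G$. Then $(g_\lambda)$ is a Palais–Smale path satisfying (a).

*Step 4.* By (3.5) and Lemma 3.2, the critical points in $Q$ are given by
$$3h^2=\delta q_\lambda(t),\qquad(t,\xi)\in Z,\qquad\alpha\,\partial_t\omega(t,\xi)=\delta h\,q_\lambda'(t).$$
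The first equation gives $0<|h|\le\sqrt\delta$. If $\xi=0$, the last equation says that $q_\lambda'(t)=0$. If $(t,\xi)=(0,re_0)$, it says that $\alpha p(r)=\delta h$. This gives exactly one further critical point,
$$z:=\Psi(h_*,0,r_*e_0),\qquad h_*:=\sqrt{2\delta/3},\qquad\alpha p(r_*)=\delta h_*.$$
It does not depend on $\lambda$, and $0<r_*<\frac14$ by (3.4). At each of these critical points $G=-2h^3$. Hence
$$\text{all critical values of }g_\lambda\text{ other than }0\text{ are at least }3-2\delta^{3/2}.\tag{3.6}$$
Give mark $1$ to the critical points with $\xi=0$ and $t\in I_1$. Give mark $0$ to those with $\xi=0$ and $t\in I_0$, and to $0$ and $z$. This is a marking, and (3.1) yields (b).

*Step 5.* By the choice of $\alpha_0$ and $\delta_0$, we have $g_1>1$ on $\Psi(Q)$. This set does not meet the closed unit ball, so the first part of (c) follows.

Near $z$, write $\xi=U_t(re_0+\nu)$ with $\nu\perp e_0$. In the coordinates $(h,t,r,\nu)$, the function $G$ is even in $\nu$. So its Hessian at $z$ has no mixed terms between $\nu$ and $(h,t,r)$. At $(h,t,r)=(h_*,0,r_*)$,
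$$G=-2h_*^3+\frac{\alpha\,p(r_*)\,b'(1)}{2r_*^2}\,\|\nu\|^2+O(\|\nu\|^4),$$
so the $\nu$-block is uniformly positive definite. For $\nu=0$, $|t|\le\frac18$, $|h|\le\frac14$ and $0\le r\le\frac14$,
$$G=h^3-2\delta h+t\,\big(\delta h-\alpha p(r)\big).\tag{3.7}$$
Since $p'(r_*)>0$, we may use $\delta h-\alpha p(r)$ as a coordinate in place of $r$. As $h_*>0$, this block is nondegenerate of index one. □

Only the minimizer $0$ and the saddle point $z$ still have mark $0$. The next lemma puts them on a common circle.

**Lemma 3.4.** *There is a smooth embedding $c:\mathbb T\to H$ such that $\gamma:=g_1\circ c$ has exactly two critical points. Both are nondegenerate: a minimum where $c=0$, and a maximum where $c=z$.*

*Proof.* We keep the notation of the previous proof. Choose a smooth function $R$ on $[-\frac1{16},\frac18]$ with $R'>0$, $R(-\frac1{16})=0$, $R(0)=r_*$ and $R(\frac18)=\frac14$. Consider the arc $t\mapsto(h_*,t,\xi(t))$, $|t|\le\frac18$, where
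$$\xi(t):=\begin{cases}R(t)\,e(t),&-\frac1{16}\le t\le\frac18,\\[2pt](-4t-\frac14)\,e(t+1),&-\frac18\le t\le-\frac1{16}.\end{cases}$$
It is a simple arc in $Q_0$ through $\Psi^{-1}(z)$, smooth except at $t=-\frac1{16}$. By (3.7), (3.5) and (3.2), the values of $G+2h_*^3$ on the two pieces are
$$-\alpha t\,\big(p(R(t))-p(r_*)\big)\qquad\text{and}\qquad\delta h_*t-\alpha\,p(-4t-\tfrac14),$$
respectively. So $G$ has a nondegenerate maximum on the arc at $t=0$. Its derivative along the arc is positive for $t<0$, including both one-sided derivatives at the corner, and negative for $t>0$. By (3.4), $G<-3\delta^{3/2}$ at both ends of the arc.

Thus the image of the arc under $\Psi$ meets the level $l:=3-3\delta^{3/2}$ of $g_1$ in two distinct points. Cut the arc there, and continue from these points along the negative gradient flow of $g_1$. The two flow lines are disjoint, because they start on the same level.

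By (3.6) and (P2), $\|\nabla g_1\|$ is bounded away from zero on $\{1\le g_1\le l\}$. Hence both lines reach the unit sphere, at points $u_+\ne u_-$, and then run radially to $0$. Replace the second radius by $r\mapsto r\,u(r)$. Here $u$ is a smooth path in the unit sphere which avoids $u_+$, equals $u_-$ near $r=1$, and equals $-u_+$ near $r=0$.

We obtain a simple closed curve made of two strictly descending branches from $z$ to $0$. It is smooth at $z$ and at $0$, and has at most three corners. At a corner, both one-sided tangents are directions of strict descent, and so are their convex combinations. A sufficiently small local mollification therefore removes the corners and keeps the branches strictly descending and disjoint. □

The following lemma shows that the values of $g_1$ on this circle can be lowered at will.

**Lemma 3.5.** *To every smooth $\tilde\gamma:\mathbb T\to\mathbb R$ with $\tilde\gamma\le\gamma$ one can assign a function $g[\tilde\gamma]$ on $H$, depending affinely on $\tilde\gamma$, such that the following hold.*

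(a) *$g[\gamma]=g_1$, and every segment of such functions $\tilde\gamma$ gives a Palais–Smale path.*

(b) *The critical points of $g[\tilde\gamma]$ are the points $c(s)$ with $\tilde\gamma'(s)=0$, together with the critical points of $g_1$ other than $0$ and $z$. The latter form a compact set disjoint from $c(\mathbb T)$.*

*Proof.* At the two simple zeros of $\gamma'$, the derivative $Dg_1(c(s))$ vanishes as well. Hence
$$\ell(s):=Dg_1(c(s))/\gamma'(s)$$
extends to a smooth map $\mathbb T\to H^*$ with $\ell(s)(c'(s))=1$. The hyperplanes $E_s:=\ker\ell(s)$ form a smooth bundle complementary to $c'$, and $Dg_1(c(s))$ vanishes on $E_s$.

At a zero of $\gamma'$, the space $E_s$ is the orthogonal complement of $c'(s)$ with respect to the Hessian of $g_1$. The Hessian is uniformly positive definite on it. This is clear at $0$. At $z$ it holds because the Hessian is invertible, has index one, and is negative on $c'(s)$. By continuity and compactness, there are $M,m_0>0$ with
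$$D^2g_1(c(s))(\eta,\eta)+2M\gamma'(s)^2\|\eta\|^2\ge2m_0\|\eta\|^2\qquad(s\in\mathbb T,\ \eta\in E_s).$$

Put
$$\Phi(s,\eta):=c(s)+\eta+M\gamma'(s)\|\eta\|^2c'(s).$$
The derivative of $\Phi$ is invertible along the compact zero section, on which $\Phi$ is injective. So, for small $\rho>0$, $\Phi$ maps $\{\|\eta\|<2\rho\}$ diffeomorphically onto a neighborhood of $c(\mathbb T)$, and $\Phi$ and $\Phi^{-1}$ have bounded first and second derivatives there.

The tube $T:=\Phi(\{\|\eta\|\le\rho\})$ is closed in $H$. Indeed, if $\Phi(s_n,\eta_n)$ converges, we can pass to a subsequence along which $s_n$ and $\|\eta_n\|$ converge, and then $\eta_n$ converges.

By Taylor's formula, after decreasing $\rho$ we have, for $\|\eta\|\le\rho$,
$$\frac{d}{d\tau}\Big|_{\tau=1}g_1(\Phi(s,\tau\eta))=D^2g_1(c(s))(\eta,\eta)+2M\gamma'(s)^2\|\eta\|^2+O(\|\eta\|^3)\ge m_0\|\eta\|^2.\tag{3.8}$$
Define $g[\tilde\gamma]:=g_1$ outside $T$. On $T$, put
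$$g[\tilde\gamma](\Phi(s,\eta)):=g_1(\Phi(s,\eta))+\kappa(\|\eta\|/\rho)\,\big(\tilde\gamma(s)-\gamma(s)\big).$$
Since $\kappa$ is nonincreasing on $[0,\infty)$ and $\tilde\gamma\le\gamma$, the added term is nondecreasing in $\|\eta\|$. So the lower bound in (3.8) also holds for $g[\tilde\gamma]$.

Consequently, a sequence in $T$ along which the gradients tend to zero satisfies $\eta_n\to0$, and has a convergent subsequence. Outside $T$, (P2) is inherited from $g_1$. This proves (a).

On $c(\mathbb T)$, the derivative in $\eta$ vanishes and the function equals $\tilde\gamma$. So the critical points in $T$ are the $c(s)$ with $\tilde\gamma'(s)=0$. In particular, $0$ and $z$ are the only critical points of $g_1$ in $T$, and (b) follows. □

We can now prove the main result of this section.

**Theorem 3.6.** *On every infinite-dimensional Hilbert space $H$ there is a Palais–Smale path $F$, with $F_\lambda=\|\cdot\|^2$ for $\lambda$ near $0$ and near $1$, whose critical set is the union of two disjoint compact sets $\Sigma^0\ni(0,0)$ and $\Sigma^1\ni(1,0)$. In particular, no connected set of critical points meets both $\{\lambda=0\}$ and $\{\lambda=1\}$.*

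*Proof.* Note that $q_\lambda-3\le0\le\gamma$. Concatenate the following marked paths.

1. A path from $\|\cdot\|^2$ to $g_0$, given by Lemma 3.3(a). All critical points have mark $0$.
2. The marked path $(g_\lambda)$ of Lemma 3.3.
3. The segment from $g_1=g[\gamma]$ to $g[q_0-3]$. Critical points on $c(\mathbb T)$ have mark $0$, and all others have mark $1$.
4. The path $g[q_\lambda-3]$. Critical points on $c(I_0)$ have mark $0$, and all others have mark $1$.
5. The segment from $g[q_1-3]$ to $g_1$. All critical points have mark $1$.
6. A path from $g_1$ to $\|\cdot\|^2$, given by Lemma 3.3(a). All critical points have mark $1$.

By Lemma 3.5(b) and (3.1), the prescriptions in 3 and 4 are markings. The marks agree at the first two junctions by Lemma 3.3(b). They agree at the next two because the critical points of $q_0$ lie in $I_0$ and those of $q_1$ lie in $I_1$. At the last junction all marks are $1$. The resulting marking has the required properties. □

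We extend $F$ to $\mathbb R\times H$ by $F_\lambda=\|\cdot\|^2$ for $\lambda\notin[0,1]$. Accordingly, we add the ray $(-\infty,0]\times\{0\}$ to $\Sigma^0$ and the ray $[1,\infty)\times\{0\}$ to $\Sigma^1$.

**Corollary 3.7.** *Consider pairs $(g,V)$, where $g$ belongs to a Palais–Smale path on $H$ and $V$ is a bounded open set with no critical point of $g$ on its boundary. There is no function $\deg(\nabla g,V)$ on these pairs, with values in an abelian group, that has the following three properties.*

(a) *$\deg(\nabla\|\cdot\|^2,V)\ne0$ if $0\in V$, and $\deg(\nabla g,\emptyset)=0$.*

(b) *The value is unchanged if $V$ is replaced by an open subset containing all critical points in $V$.*

(c) *The value is constant along Palais–Smale paths without critical points on the boundary of $V$.*

*Proof.* For each $\lambda$, choose a bounded open set $V_\lambda$ which contains the critical points of $F_\lambda$ with mark $0$, and whose closure contains none with mark $1$. By (b), $\deg(\nabla F_\lambda,V_\lambda)$ does not depend on this choice. By compactness, the same set serves for nearby parameters. So the value is constant in $\lambda$ by (c). By (a) and (b), it is nonzero at $\lambda=0$ and zero at $\lambda=1$, a contradiction. □

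The next corollary concerns the usual componentwise order. It limits the scope of continuation methods for Pareto critical points, such as those in [13].

**Corollary 3.8.** *On every infinite-dimensional Hilbert space there is an admissible pair $(f_1,f_2)$, with $\Lambda$ the unit simplex, such that each $f_i$ has exactly one critical point, and these two minimizers lie in different connected components of the set of Pareto critical points.*

*Proof.* On $\mathbb R\times H$, put $f_1(s,u):=F_s(u)+M(s+1)^2$ and $f_2(s,u):=F_s(u)+M(s-2)^2$, where $2M>\sup|\partial_sF|$. Admissibility follows from (P1) and (P2). A point $(s,u)$ is critical for $(1-\tau)f_1+\tau f_2$ if and only if
$$(s,u)\in\Sigma^0\cup\Sigma^1\qquad\text{and}\qquad3\tau=s+1+\frac{\partial_sF}{2M}.$$
For $\tau=0$ and $\tau=1$, the only solutions are $(-1,0)\in\Sigma^0$ and $(2,0)\in\Sigma^1$, respectively. All Pareto critical points lie in the union of the disjoint closed sets $\Sigma^0$ and $\Sigma^1$. □

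## 4. Existence of stationary points of (VVOP)

In this section, we use Theorem 3.6 to characterize the ordering structures for which stationary points always exist. We first show that a single improving cycle is enough to destroy existence.

**Theorem 4.1.** *Let assumptions (A) and (B) hold, and suppose that $C$ has an improving cycle. Then on every infinite-dimensional Hilbert space $X$ there is an admissible $f:X\to Y$ such that, for $\Omega=X$:*

(a) *$\mu(x)\ge1$ for all $x\in X$;*

(b) *there is $\varepsilon_0>0$ such that, for $0\le\varepsilon<\varepsilon_0$, (VVOP) has no weakly $\varepsilon k^0$-minimal solution and no weakly $\varepsilon k^0$-nondominated solution.*

*Proof.* Let $\Gamma$ be an improving cycle. By compactness, $\sigma(\Gamma,\Gamma')\le-c_0$ for some $c_0>0$. Write $X=\mathbb R\times H$ and $x=(s,u)$, and take $F$, $\Sigma^0$ and $\Sigma^1$ from Section 3.

Each $\Sigma^i$ is the union of a compact set and a ray, and the two sets have positive distance. Cover the compact part of $\Sigma^0$ by finitely many small balls and its ray by a thin tube, and combine the corresponding bump functions. This gives $\delta\in(0,1)$ and a smooth function $\chi:X\to[0,1]$, with bounded first and second derivatives, such that $\chi=1$ on $V^0$ and $\chi=0$ on $V^1$. Here $V^i$ is the open $\delta$-neighborhood of $\Sigma^i$.

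We have $s<2$ on $V^0$ and $s>-1$ on $V^1$. By (P2), there is $c_1>0$ with $\|\nabla_uF\|\ge c_1$ outside $V^0\cup V^1$. For constants $M,N>0$, define
$$w(s,u):=\chi(s,u)\,\Gamma(Ns)+(1-\chi(s,u))\,\Gamma(-Ns),$$
$$f(s,u):=M\big(F_s(u)+s^2\big)k^0+w(s,u).$$
For $v^*\in\Lambda$,
$$\nabla_u(v^*\circ f)=M\,\nabla_uF+v^*\big(\Gamma(Ns)-\Gamma(-Ns)\big)\nabla_u\chi.$$
The last term is bounded independently of $N$ and $v^*$. Fix $M$ so large that
$$\|\nabla_u(v^*\circ f)\|\ge1\quad\text{outside }V^0\cup V^1,\text{ for all }v^*\in\Lambda\text{ and all }N.\tag{4.1}$$
Then fix $N$ with $Nc_0\ge M(\sup|\partial_sF|+4)+1$.

*Proof of (a).* By (B), we have $K(f(x))=K(w(x))$. On $V^0$, $w=\Gamma(Ns)$. So every $v^*\in K(f(x))$ satisfies
$$\partial_s(v^*\circ f)=M(\partial_sF+2s)+N\,v^*(\Gamma'(Ns))\le-1.$$
On $V^1$, $w=\Gamma(-Ns)$, and in the same way $\partial_s(v^*\circ f)\ge1$. Together with (4.1), this proves (a).

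*Admissibility.* The map $w$ and its first two derivatives are bounded. With (P1), this gives parts (a) and (b) of Definition 2.2. Suppose that $\nabla(v_n^*\circ f)(s_n,u_n)\to0$ with $v_n^*\in\Lambda$. The $s$-derivative equals $2Ms_n$ plus a bounded term, so $(s_n)$ is bounded. By (4.1), the sequence eventually lies in $V^0\cup V^1$, where $\nabla_u(v_n^*\circ f)=M\nabla_uF$. Now (P2), together with $F_s=\|\cdot\|^2$ for $s\notin[0,1]$, gives a convergent subsequence.

*Proof of (b).* Given $x$, take the unit vector $d$ from (2.1) and put $x_\tau:=x+\tau d$. Since $Df$ is Lipschitz, there is a constant $L$, independent of $x$, such that
$$v^*\big(f(x_\tau)-f(x)\big)\le-\tau+L\tau^2\qquad(v^*\in K(f(x)),\ \tau>0).$$
The map $w$ is Lipschitz and has bounded range, so $K\circ w$ is uniformly continuous. Thus each $\tilde v^*\in K(f(x_\tau))$ is within $o(1)$ of some $v^*\in K(f(x))$ as $\tau\to0$, uniformly in $x$. Since $(\tilde v^*-v^*)(k^0)=0$,
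$$(\tilde v^*-v^*)\big(f(x_\tau)-f(x)\big)=(\tilde v^*-v^*)\big(w(x_\tau)-w(x)\big)=o(\tau).$$
Hence there is $\tau>0$, independent of $x$, such that every element of $K(f(x))\cup K(f(x_\tau))$ takes a value at most $-\tau/2$ on $f(x_\tau)-f(x)$. For $\varepsilon<\varepsilon_0:=\tau/2$, this gives
$$f(x)-\varepsilon k^0-f(x_\tau)\in\operatorname{int}C(f(x))\cap\operatorname{int}C(f(x_\tau)),$$
which proves (b). □

The next theorem shows that cycles are the only obstruction.

**Theorem 4.2.** *Let assumptions (A) and (B) hold, and let $X_0$ be an infinite-dimensional Hilbert space. The following statements are equivalent.*

(a) *$C$ has no improving cycle.*

(b) *Let $X$ be any Banach space, $\Omega\subset X$ nonempty and closed, and $f:X\to Y$ locally Lipschitz with $\inf_{x\in\Omega}\min_{v^*\in\Lambda}v^*(f(x))>-\infty$. Then for every $\varepsilon>0$ there is $x_\varepsilon\in\Omega$ which is a local minimizer on $\Omega$ of*
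$$x\mapsto\theta_{x_\varepsilon}(f(x))+\varepsilon\|x-x_\varepsilon\|.$$

(c) *Every admissible $f:X_0\to Y$ has a stationary point.*

*Proof.* (a) ⇒ (b). For a piecewise $C^1$ path $\Gamma:[0,1]\to Y$, put $\mathcal L(\Gamma):=\int_0^1\sigma(\Gamma,\Gamma')\,dt$. We claim that $\mathcal L(\Gamma)\ge0$ for every closed path.

Suppose that $\mathcal L(\Gamma)<0$. After mollification we may assume that $\Gamma:\mathbb T\to Y$ is smooth. Choose a smooth function $\zeta$ on $\mathbb T$ with mean zero and $\zeta>\sigma(\Gamma,\Gamma')$. The curve
$$\tilde\Gamma(t):=\Gamma(t)-\Big(\int_0^t\zeta\Big)k^0$$
is closed. By (B), $\sigma(\tilde\Gamma,\tilde\Gamma')=\sigma(\Gamma,\Gamma')-\zeta<0$. This contradicts (a), and the claim follows.

Let $\varphi(y)$ be the infimum of $\mathcal L$ over all paths from $0$ to $y$. Closing such a path by a segment and using the claim, we get $\varphi(y)\ge\min_{v^*\in\Lambda}v^*(y)$. Extending it by the segment from $y$ to $y'$, we get
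$$\varphi(y')-\varphi(y)\le\int_0^1\sigma\big(y+t(y'-y),\,y'-y\big)\,dt.$$
So $\varphi$ is Lipschitz. By the continuity of $K$,
$$\varphi(y')-\varphi(y)\le\sigma(y,y'-y)+o(\|y'-y\|)\qquad\text{as }y'\to y.\tag{4.2}$$

Apply Theorem 1.1 to $\varphi\circ f$ on $\Omega$, with $\varepsilon/2$ in place of $\varepsilon$. Since $f$ is locally Lipschitz, (4.2) shows that the resulting point $x_\varepsilon$ satisfies
$$\theta_{x_\varepsilon}(f(x))\ge-\varepsilon\|x-x_\varepsilon\|$$
for all $x\in\Omega$ near $x_\varepsilon$. As $\theta_{x_\varepsilon}(f(x_\varepsilon))=0$, this is (b).

(b) ⇒ (c). An admissible $f$ satisfies the hypotheses of (b) with $\Omega=X_0$. At the point $x_\varepsilon$ we get $\sigma(f(x_\varepsilon),Df(x_\varepsilon)d)\ge-\varepsilon$ for all unit vectors $d$. By (2.1), $\mu(x_\varepsilon)\le\varepsilon$. Now apply (2.2).

(c) ⇒ (a) follows from Theorem 4.1. □

**Remark 4.3.** Suppose that (a) holds. Let $\partial$ be an abstract subdifferential with the properties (H1)–(H5) of [20], and let $f$ be as in (b) and belong to the class $\mathcal F(X,Y)$ used there. The calculus in the proof of [20, Theorem 3.7] turns (b) into
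$$0\in\partial(v^*\circ f)(x_\varepsilon)+N(x_\varepsilon;\Omega)+\varepsilon B_{X^*},\qquad v^*\in K(f(x_\varepsilon)).$$
No approximate solution has to be given, and the multiplier belongs to the dual cone at $f(x_\varepsilon)$ itself.

**Corollary 4.4.** *On every infinite-dimensional Hilbert space there are three smooth coercive criteria, whose convex combinations satisfy the Palais–Smale condition jointly, and a continuous ordering map with pointed convex cones containing $\mathbb R^3_+$, such that (VVOP) has no stationary point. Under assumption (A), this cannot happen for an admissible problem with two criteria or with finitely many variables.*

*Proof.* Combine Example 2.4, Theorem 4.1 and Proposition 2.5. □

**Remark 4.5.** Theorem 3.6, its corollaries and Proposition 2.5 do not use assumption (B). Both directions of Theorem 4.2 do. For $m\ge3$ we do not classify the ordering structures that fail (B).
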